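# Minimal tensor rank over border rings needs a near-quadratic exponent under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Over a fixed finite field $\mathbb F$, one can decide in $2^{O(R)}$ time whether a three-dimensional tensor has rank equal to its largest axis rank $R$, and in polynomial time if one axis has constant length. Over the border ring $\mathbb F[x]/(x^H)$, Yang's depth-first search takes $2^{O(R^2)}$ time for fixed $H$. We show that this gap is essentially unavoidable. For every fixed $H\ge2$, the problem over the border ring is NP-complete even when one axis has length 110, and under the Exponential Time Hypothesis (ETH) it has no $2^{O(R^{2-\varepsilon})}$-time algorithm for any $\varepsilon>0$. For $H=2$, this holds for tensors $xT_0$ with $T_0$ over $\mathbb F$, that is, for first-order minimal border rank. We also give unconditional examples on which Yang's search attains its time bound, including the leading constant in the exponent.

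## 1 Introduction

A *rank-$R$ canonical polyadic decomposition (CPD)* of a tensor $T\in\mathcal R^{n_0\times n_1\times n_2}$ over a commutative ring $\mathcal R$ is an expression
$$T=\sum_{0\le r<R}\alpha_r\otimes\beta_r\otimes\gamma_r .$$
The least possible $R$ is the rank $\operatorname{rk}(T)$. We work over the *border rings* $\mathcal R_H:=\mathbb F[x]/(x^H)$, where $\mathbb F$ is a finite field. If $T_0$ has elements in $\mathbb F$, then the rank of $x^{H-1}T_0$ over $\mathcal R_H$ is its border rank with exponent threshold $H$, written $\underline{\operatorname{rk}}_H(T_0)$. Upper bounds on this quantity yield fast matrix multiplication algorithms (Bläser, 2013).

Yang (2024) gave exact search algorithms for both kinds of ring. Suppose redundant slices have been removed, and let $n_*:=\max_d n_d$. The algorithms decide whether $\operatorname{rk}(T)\le R$ in time
$$O^*\!\left(|\mathbb F|^{(R-n_*)\sum_d n_d+n_*}\right)\text{ over }\mathbb F,\qquad O^*\!\left(|\mathbb F|^{H\sum_{1\le r\le R}\sum_d\min(r,n_d)}\right)\text{ over }\mathcal R_H .$$
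In the *minimal-rank case* $R=n_*$, the first exponent is linear in $R$, while the second can be quadratic. Yang singled out this case as a way to close the gap. He suspected that only a vanishing fraction of the root's children recurse, and that the existing algorithm might therefore have a better time bound.

The gap has since widened. Over $\mathbb F$, the minimal-rank case now takes $O^*(|\mathbb F|^{\min_d n_d})$ time, which is polynomial when one axis has constant length (Yang, 2025a, Theorem 1). The bound over $\mathcal R_H$ is unchanged in Yang (2025b).

Existing hardness results do not explain this difference. The reduction of Håstad (1990) has a rank threshold linear in the size of the formula, so it only excludes $2^{o(R)}$ time. It also works over $\mathbb F$ itself, as do those of Shitov (2016) and Schaefer and Štefankovič (2016). A recent preprint proves a quadratic-exponent lower bound for matrix completion in terms of treewidth (arXiv:2612.09939, Appendix B.2). There the side length of the matrix is a separate parameter, whereas we need every side length to be at most $R$. Recent work on minimal border rank studies its geometry (Jagiełła and Jelisiejew, 2026) and the exponent threshold it requires (Ganesh, Koiran and Oliveira, 2026).

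Our main result places a formula with $N$ clauses inside a minimal-rank instance with $R=N^{1/2+o(1)}$.

**Theorem 1.** *Fix a finite field $\mathbb F$ and an integer $H\ge2$. Given a 3-CNF formula with $N$ clauses, one can construct in deterministic polynomial time a tensor $T\in\mathcal R_H^{R\times110\times n_2}$ such that:*

1. *$T$ has axis-0 rank $R$, and $R\ge\max(110,n_2)$;*
2. *$\sqrt N\le R\le\sqrt N\cdot2^{O(\sqrt{\log N})}$;*
3. *$\operatorname{rk}(T)=R$ if the formula is satisfiable, and $\operatorname{rk}(T)>R$ otherwise.*

*When $H=2$, we have $T=xT_0$ for a tensor $T_0$ over $\mathbb F$.*

By the sparsification lemma, ETH implies that 3-SAT with $N$ clauses cannot be solved in $2^{o(N)}$ time (Impagliazzo, Paturi and Zane, 2001).

**Corollary 2.** *Fix $\mathbb F$ and $H\ge2$. Deciding whether $\operatorname{rk}(T)=R$, for tensors $T\in\mathcal R_H^{R\times110\times n_2}$ satisfying item 1, is NP-complete. Under ETH, there is a constant $c$ such that this problem cannot be solved in time*
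$$O^*\!\left(2^{R^2/2^{c\sqrt{\log R}}}\right).$$
*The same statements hold for deciding whether $\underline{\operatorname{rk}}_2(T_0)=R$, for such tensors $T_0$ over $\mathbb F$.*

Thus, on these shapes, changing $H$ from 1 to 2 turns a polynomial-time problem into one for which a $2^{O(R^2)}$-time search is optimal under ETH, up to a factor $R^{o(1)}$ in the exponent.

For Yang's border search itself, we obtain a sharper statement with no hypothesis. Its time bound on the shape $R\times3\times R$ is $O^*(|\mathbb F|^{H(R^2+4R)})$.

**Theorem 3.** *For every finite field $\mathbb F$, $H\ge1$ and $R\ge4$, there is an axis-reduced tensor $x^{H-1}T_0$ of shape $R\times3\times R$ on which Algorithm 2 of Yang (2024), with rank threshold $R$, makes at least $2^{-R}|\mathbb F|^{H(R-2)^2}$ calls. At least a $\frac12|\mathbb F|^{-8H}$ fraction of the root's children recurse.*

In particular, for fixed $\mathbb F$ and $H$, that fraction need not vanish as $R$ grows.

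To prove Theorem 1, we turn the formula into nine matrix equations (Section 2), and those into a problem about a sum of matrix ranks (Section 3). The main step, in Section 4, turns that problem into a minimal-rank instance over the border ring.

### 1.1 Notation

- Indices start at 0, $[m]:=\{0,\dots,m-1\}$, and logarithms have base 2. $O^*$ hides polynomial factors.
- $T_{i,:,:}$ is the $i$-th axis-0 slice of $T$, and similarly for other axes. $E_{i,j}$ is a matrix unit.
- Invertible row and column operations bring any matrix over $\mathcal R_H$ to a diagonal form whose nonzero elements are powers of $x$. Their number is the rank of the matrix (Yang, 2024, Section 4.2).
- The *axis-$d$ rank* of $T$ is the rank of the matrix whose rows are its flattened axis-$d$ slices. $T$ is *axis-reduced* if this rank is $n_d$ for every $d$.
- To *lift* a CPD over $\mathcal R_H$ is to choose representatives of its elements in $\mathbb F[[x]]$. The result evaluates to a tensor congruent to $T$ modulo $x^H$.
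- $\mathbb K:=\mathbb F((x))$ is the fraction field of $\mathbb F[[x]]$. A bar denotes reduction modulo $x$.

## 2 Matrix systems

An *affine form* in unknown matrices $X_j\in\mathbb F^{n\times n}$ is an expression $C+\sum_j\lambda_jX_j$, with a constant matrix $C$ and scalars $\lambda_j\in\mathbb F$. A *matrix system of side $n$* is a list of equations $fg=h$, where $f,g,h$ are affine forms.

A *program* is a sequence of steps, each of which multiplies two affine forms in the inputs and earlier results. Linear combinations are steps with $g=I$. A program becomes a matrix system by introducing one unknown and one equation per step.

### 2.1 Entrywise products

Index rows and columns by $[2m]^\ell$, and call the positions in $[m]^\ell\times[m]^\ell$ the *core*. Let $X\circ Y$ be the matrix with element $X_{i,j}Y_{i,j}$ at each core position $(i,j)$, and zeros elsewhere.

The next lemma uses Strassen's (1987) degeneration of matrix multiplication to independent scalar products. We apply it digit by digit, in the manner of Behrend (1946), so that its linear maps also have short programs.

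**Lemma 1.** *There is a program with $O(\ell^2m^4)$ steps that computes $X\circ Y$ from $X$ and $Y$.*

*Proof.* Let $y$ be an indeterminate. Define linear maps on $2m\times2m$ matrices over $\mathbb F[y,y^{-1}]$ by
$$\Phi(E_{i,j})=y^{j^2}E_{i,i+j},\qquad \Psi(E_{i,j})=y^{-2(i+j)j}E_{i+j,j},\qquad \Gamma(E_{i,j})=y^{j^2+2ij}E_{i,j}$$
for $i,j\in[m]$. All three send the other matrix units to zero.

The product $\Phi(E_{i,j'})\Psi(E_{i',j})$ vanishes unless $i+j'=i'+j$. In that case, applying $\Gamma$ gives $E_{i,j}$ times $y$ to the power
$$j'^2-2(i+j')j+j^2+2ij=(j-j')^2 .$$
Taking Kronecker powers, for $i,j,i',j'\in[m]^\ell$ we get
$$\Gamma^{\otimes\ell}\!\left(\Phi^{\otimes\ell}(E_{i,j'})\,\Psi^{\otimes\ell}(E_{i',j})\right)=\begin{cases}y^{\|j-j'\|^2}E_{i,j}&\text{if }i+j'=i'+j,\\0&\text{otherwise.}\end{cases}$$
This has a nonzero constant term exactly when $j=j'$ and $i=i'$. By bilinearity, $X\circ Y$ is the coefficient of $y^0$ in $\Gamma^{\otimes\ell}(\Phi^{\otimes\ell}(X)\Psi^{\otimes\ell}(Y))$.

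We evaluate this expression one Kronecker factor at a time, storing each Laurent polynomial as a list of $O(\ell m^2)$ coefficient matrices over $\mathbb F$. Applying one of the three maps to one factor is a sum of $m^2$ maps of the form $Z\mapsto y^ePZQ$, with constant $P,Q$. It therefore costs $O(\ell m^4)$ steps, and we do it $3\ell$ times. The product in the middle costs another $O(\ell^2m^4)$ steps. ∎

### 2.2 Encoding a formula

We move elements around with a routing network, a standard device in size-efficient reductions (Polishchuk and Spielman, 1994). The fact we need is the following (Beneš, 1964; Waksman, 1968). Every permutation of $\{0,1\}^\kappa$ is a composition of $2\kappa-1$ *layers*, which can be found in time polynomial in $2^\kappa$. A layer selects one coordinate and exchanges some of the pairs of strings that differ only in that coordinate.

**Lemma 2.** *A 3-CNF formula with $N$ clauses can be converted in polynomial time into a matrix system that is solvable if and only if the formula is satisfiable. The system has $2^{O(\sqrt{\log N})}$ unknowns and equations, and its side lies between $\sqrt N$ and $\sqrt N\cdot2^{O(\sqrt{\log N})}$.*

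*Proof.* Repeat literals so that every clause has exactly three. Let $\ell:=\lceil\sqrt{\log(3N)}\rceil$, and let $m$ be the least power of two with $m^{2\ell}\ge3N$. Then $m\le2^{1+\ell/2}$ and
$$\sqrt{3N}\le(2m)^\ell\le4^\ell\sqrt{3N}.$$

Core positions are strings of $\kappa=2\ell\log m=O(\ell^2)$ bits. Let $Z$ be supported on the core, and let $Z'$ result from flipping one chosen bit of every position. Then $Z'$ is $Z$ multiplied on one side by a permutation matrix. A layer is the map $Z\mapsto Z+S\circ(Z'-Z)$, where $S$ is the indicator matrix of the moved positions. By Lemma 1, any fixed permutation of the core can therefore be applied in $O(\kappa\ell^2m^4)=2^{O(\ell)}$ steps.

Assign the $3N$ literal occurrences to distinct core positions, and define the following:

- a permutation $\sigma$ that cycles the occurrences of each variable;
- a permutation $\pi$ that cycles the three occurrences in each clause;
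- a matrix $C$ with ones at the positive occurrences and zeros elsewhere.

Both permutations fix the unused positions. From an unknown $X$, compute $W:=\mathbf 1\circ X$ and $V:=W-C$, where $\mathbf 1$ is the all-ones matrix. Impose the equations
$$\sigma(W)=W,\qquad V\circ\pi(V)\circ\pi^2(V)=0.$$
This takes $2^{O(\ell)}$ unknowns and equations in total.

Given a satisfying assignment, write each variable's value at all its occurrences, and write zeros elsewhere. Then $V$ vanishes at every true literal, so both equations hold.

Conversely, the first equation gives each variable a single value in $\mathbb F$. By the second, each clause has a positive occurrence with value 1 or a negative occurrence with value 0. Setting exactly the variables with value 1 to true satisfies the formula. ∎

### 2.3 Packing

**Lemma 3.** *A matrix system of side $n$ with at most $s$ unknowns and at most $s$ equations can be converted in polynomial time into one of side $s^2n$ with 7 unknowns and 9 equations, preserving solvability in both directions.*

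*Proof.* Pad the system to have unknowns $X_j$ and equations $f_eg_e=h_e$ for $j,e\in[s]$. Regard $X_j$ as block $(j,0)$ of a matrix $Y\in\mathbb F^{sn\times sn}$. For $f=C+\sum_j\lambda_jX_j$, we have
$$E_{0,0}\otimes f=\Big(\sum_j\lambda_jE_{0,j}\otimes I_n\Big)\,Y\,(E_{0,0}\otimes I_n)+E_{0,0}\otimes C .$$
Set $Z:=I_s\otimes Y$ and place the $s$ equations along a block diagonal. They become one equation
$$(P_0ZQ+C_0)(P_1ZQ+C_1)=P_2ZQ+C_2$$
with constant matrices $P_i,C_i,Q$.

The nilpotent $s\times s$ Jordan block $J_0$ and its transpose generate all $s\times s$ matrices, since $E_{i,j}=(J_0^\intercal)^iJ_0^{s-1}(J_0^\intercal)^{s-1-j}$. Hence an arbitrary $Z$ has the form $I_s\otimes Y$ if and only if it commutes with $J:=J_0\otimes I_{sn}$ and with $J^\intercal$. The new system is
$$JZ=Z_0,\quad ZJ=Z_0,\quad J^\intercal Z=Z_1,\quad ZJ^\intercal=Z_1,\quad ZQ=Z_2,$$
$$P_iZ_2=Z_{3+i}\ \ (i\in[3]),\qquad (Z_3+C_0)(Z_4+C_1)=Z_5+C_2.\qquad ∎$$

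## 3 Rank sums

Given a tensor $M\in\mathbb F^{a\times k\times a}$ and vectors $b_t\in\mathbb F^k$, a *splitting* of $M$ is a list of matrices $Y_t\in\mathbb F^{a\times a}$ such that
$$\forall j\in[k]:\quad \sum_t(b_t)_j\,Y_t=M_{:,j,:}.$$
These equations are linear with scalar coefficients. We now express matrix products by bounding the ranks of the $Y_t$. Encoding scalar equations by ranks is well known (Buss, Frandsen and Shallit, 1999; Schaefer and Štefankovič, 2016). Here we must also use ranks to confine each unknown to its intended block.

**Lemma 4.** *From a matrix system of side $n$ with 7 unknowns and 9 equations, one can construct in polynomial time a tensor $M\in\mathbb F^{4n\times109\times4n}$ with linearly independent axis-0 slices, nonzero vectors $b_t\in\mathbb F^{109}$, and positive integers $\rho_t$ with sum $\rho=153n$, such that:*

- *if the system is solvable, some splitting has $\operatorname{rk}(Y_t)\le\rho_t$ for all $t$;*
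- *if some splitting has $\sum_t\operatorname{rk}(Y_t)\le\rho$, the system is solvable.*

*Proof.* We always have $\operatorname{rk}(K)+\operatorname{rk}(G-K)\ge\operatorname{rk}(G)$. Write $K\preceq G$ when equality holds; this is the minus order of Hartwig (1980). In that case, the column space of $G$ is the direct sum of those of $K$ and $G-K$, and likewise for rows. In particular, $K$ vanishes on every zero row and zero column of $G$.

All matrices below consist of $4\times4$ blocks of side $n$, and $E_{i,j}$ abbreviates $E_{i,j}\otimes I_n$. For each unknown $X$, introduce three matrices $V_X^{10},V_X^{01},V_X^{11}$. We impose two kinds of conditions.

*Support conditions.* For each of the 21 matrices $V=V_X^{ij}$ and each $l\in\{2,3\}$, require
$$V+E_{i,l}\ \preceq\ E_{i,l}+E_{l,j}.\tag{1}$$
This confines $V$ to block rows $\{i,l\}$ and block columns $\{j,l\}$. The two choices of $l$ together confine it to block $(i,j)$. Conversely, if $V$ is supported on that block, then $V+E_{i,l}$ and $E_{l,j}-V$ both have rank $n$, so (1) holds.

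*Product conditions.* Add the equations $X\cdot I=X$ and $I\cdot X=X$ for each unknown, giving 23 equations in all. For $f=C+\sum_X\lambda_XX$, let $f^{ij}$ be $\sum_X\lambda_XV_X^{ij}$ plus the matrix with $C$ in block $(i,j)$. For each equation $fg=h$, require
$$K:=E_{0,0}+f^{10}+g^{01}+h^{11}\ \preceq\ G:=E_{0,0}+E_{1,2}+E_{2,1}.\tag{2}$$
Given the support conditions, and omitting the last block row and column, which are zero,
$$K=\begin{bmatrix}I&g&0\\f&h&0\\0&0&0\end{bmatrix},\qquad G-K=\begin{bmatrix}0&-g&0\\-f&-h&I\\0&I&0\end{bmatrix}.$$
Here $f,g,h$ are evaluated on the respective copies of the unknowns. These matrices have ranks $n+\operatorname{rk}(h-fg)$ and $2n$, while $G$ has rank $3n$. So (2) is equivalent to $fg=h$. The added equations force the three copies of each unknown to agree.

We now have $42+23=65$ conditions $K_p\preceq G_p$, which can be met simultaneously if and only if the system is solvable. Introduce unknowns $Y_0,\dots,Y_{129}$ with
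$$Y_{2p}+Y_{2p+1}=G_p,\qquad Y_{2p}=K_p .$$
Use the 21 equations $Y_{2p}=V+E_{i,2}$ to eliminate the matrices $V$. The remaining 109 equations are linear in the $Y_t$ with scalar coefficients, so they define $M$ and the $b_t$.

Each $b_t$ is nonzero because $Y_t$ appears in an equation of the first kind. Every $G_p$ is an axis-1 slice of $M$, and the right-hand sides of (1) have no common nonzero left null vector. Thus the axis-0 slices of $M$ are independent.

Set $(\rho_{2p},\rho_{2p+1})$ to $(n,n)$ for a support condition and to $(n,2n)$ for a product condition. Then $\rho=\sum_p\operatorname{rk}(G_p)=153n$, and a solution of the system gives a splitting with exactly these ranks. Conversely, total rank at most $\rho$ forces equality in every inequality $\operatorname{rk}(Y_{2p})+\operatorname{rk}(Y_{2p+1})\ge\operatorname{rk}(G_p)$, so all 65 conditions hold. ∎

## 4 Border rank

### 4.1 Construction

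Fix $H\ge2$. Let $M\in\mathbb F^{a\times k\times a}$ have independent axis-0 slices, let the vectors $b_t\in\mathbb F^k$ be nonzero, and let $\rho=\sum_t\rho_t$. Choose a function $t(j)$ on $j\in[\rho]$ that takes each value $t$ exactly $\rho_t$ times.

A splitting of total rank $\rho$ uses $\rho$ rank-one terms to produce only $a$ slices. We will add slices until the two counts agree, without knowing the splitting. Enlarge the axes as follows:

- Along axis 1, add a basis vector $b_*$.
- Along axis 2, add basis vectors $e'_i$ for $i\in[a]$. These and the original $a$ coordinates are the *data columns*.
- Along axis 2, also add basis vectors $u_j$ for $j\in[\rho]$. These are the *padding columns*.

For $i\in[a]$ and $j\in[\rho]$, define the matrices
$$L_i:=M_{i,:,:}+b_*\otimes e'_i,\qquad P_j:=b_{t(j)}\otimes u_j,\qquad P'_j:=b_*\otimes u_j .$$
These $R:=a+2\rho$ matrices are linearly independent over $\mathbb F$. Furthermore,
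$$\text{every nontrivial $\mathbb F$-linear combination of the $L_i$ has rank at least 2.}\tag{3}$$
Indeed, the two parts of such a combination are both nonzero, and they occupy disjoint rows and disjoint columns.

Let $T\in\mathcal R_H^{R\times(k+1)\times(2a+\rho)}$ be the tensor whose axis-0 slices are, in order, all the matrices
$$x^{H-1}L_i,\qquad xP_j,\qquad xP'_j .$$

### 4.2 Correctness

For the upper bound, we give each term of the splitting a partner and cancel their constant parts using $a$ shared terms. Sharing cancellations in a border CPD goes back to Schönhage (1981).

**Lemma 5.** *If $M$ has a splitting with $\operatorname{rk}(Y_t)\le\rho_t$ for all $t$, then $\operatorname{rk}(T)\le R$.*

*Proof.* Write $Y_t=\sum_{j:\,t(j)=t}v_j\otimes y_j$, so that $M_{i,:,:}=\sum_j(v_j)_i\,b_{t(j)}\otimes y_j$. Consider the $R$ outer products
$$B_j:=b_{t(j)}\otimes(u_j+x^{H-1}y_j),\qquad B'_j:=(b_{t(j)}+b_*)\otimes u_j,$$
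$$B''_i:=b_*\otimes\Big(\sum_j(v_j)_i\,u_j+x^{H-1}e'_i\Big).$$
Since $x^H=0$, their span over $\mathcal R_H$ contains every slice of $T$:
$$xP_j=xB_j,\qquad xP'_j=x(B'_j-B_j),\qquad x^{H-1}L_i=B''_i+\sum_j(v_j)_i(B_j-B'_j).\qquad ∎$$

For the converse, we must show that no CPD can make better use of the $a+\rho$ additional terms.

**Lemma 6.** *$T$ has axis-0 rank $R$. If $\operatorname{rk}(T)\le R$, then $M$ has a splitting with $\sum_t\operatorname{rk}(Y_t)\le\rho$.*

*Proof.* Any tensor over $\mathbb F[[x]]$ congruent to $T$ modulo $x^H$ has slices $x^{H-1}\widetilde L_i$, $x\widetilde P_j$ and $x\widetilde P'_j$, where
$$\widetilde L_i\equiv L_i\pmod x,\qquad \widetilde P_j\equiv P_j,\quad \widetilde P'_j\equiv P'_j\pmod{x^{H-1}}.$$
The $R$ matrices $\widetilde L_i,\widetilde P_j,\widetilde P'_j$ are independent modulo $x$. By comparing lowest powers of $x$, they are independent over $\mathbb K$, and any $\mathbb K$-linear combination of them with elements in $\mathbb F[[x]]$ has coefficients in $\mathbb F[[x]]$. If $T$ had axis-0 rank less than $R$, lifting a factorization would contradict this independence. This proves the first claim.

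Now lift a rank-$R$ CPD of $T$ to $\sum_r\alpha_r\otimes\beta_r\otimes\gamma_r$, and use the notation above for its slices. The $R$ matrices $\beta_r\otimes\gamma_r$ span these $R$ independent slices over $\mathbb K$. They are therefore nonzero and lie in the span of the slices. By moving powers of $x$ into $\alpha_r$, we may assume $\bar\beta_r\ne0$ and $\bar\gamma_r\ne0$. For each $r$, we can write
$$\beta_r\otimes\gamma_r=\sum_i\mu_i\widetilde L_i+\sum_j\big(\nu_j\widetilde P_j+\nu'_j\widetilde P'_j\big)\tag{4}$$
with coefficients in $\mathbb F[[x]]$.

*Step 1: the form of each term.* On the data columns, the second sum in (4) vanishes modulo $x^{H-1}$. Suppose the lowest power of $x$ occurring in the $\mu_i$ is $x^h$ with $h<H-1$. Restrict (4) to the data columns, divide by $x^h$, and reduce modulo $x$. The right-hand side becomes a nontrivial combination of the $L_i$, while all $2\times2$ minors of the left-hand side vanish. This contradicts (3).

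Hence $x^{H-1}$ divides every $\mu_i$, which has two consequences:

- Since $\bar\beta_r\ne0$, the data part of $\gamma_r$ equals $x^{H-1}z_r$ for some vector $z_r$ over $\mathbb F[[x]]$. Denote the padding part of $\gamma_r$ by $w_r$.
- The matrix $\bar\beta_r\otimes\bar\gamma_r$ is a nonzero combination of the $P_j$ and $P'_j$. Inspecting a nonzero column shows that $\bar\beta_r\in\operatorname{span}\{b_t,b_*\}$ for some $t$.

Let $\omega_r:=\alpha'_r\otimes\beta_r$, where $\alpha'_r$ consists of the first $a$ elements of $\alpha_r$. Define $\mathcal E:=\operatorname{span}_{\mathbb F}\{\bar\omega_r\}_r$ and $e:=\dim\mathcal E$.

*Step 2: the padding columns force $e\le a+\rho$.* Let $W$ be the $\rho\times R$ matrix with columns $w_r$, and let $\Omega$ be the matrix whose $r$-th row is the flattening of $\omega_r$. The first $a$ slices of $T$ vanish on the padding columns, so
$$W\Omega\equiv0\pmod{x^2}.$$
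Let $\Theta_{r,j}$ be the coordinate of $\alpha_r$ belonging to the slice $xP'_j$, multiplied by the $b_*$-coordinate of $\beta_r$. Reading row $b_*$ of the slices $xP'_j$ gives
$$W\Theta\equiv xI_\rho\pmod{x^2}.$$

Choose $e$ columns of $\Omega$ that are independent modulo $x$, and extend them to an invertible $R\times R$ matrix $S$ over $\mathbb F[[x]]$. The corresponding $e$ columns of $WS$ vanish modulo $x^2$. Delete them from the product $(WS)(S^{-1}\Theta)$, along with the matching rows of the second factor.

The resulting product has inner dimension $R-e$ and is still congruent to $xI_\rho$ modulo $x^2$. It is thus $x$ times an invertible matrix, so it has rank $\rho$ over $\mathbb K$. Therefore $e\le R-\rho=a+\rho$.

*Step 3: extracting a splitting.* The data columns of the first $a$ slices give
$$\forall i:\quad\Big(\sum_r\bar\omega_r\otimes\bar z_r\Big)_{i,:,:}=L_i .$$
Reading this identity along axis 2 shows that $\mathcal E$ contains every $M_{:,:,l}$, as well as the $a$-dimensional space $\mathbb F^a\otimes b_*$.

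Let $\mathcal E'$ be the image of $\mathcal E$ after deleting the $b_*$-coordinate. Then $\dim\mathcal E'=e-a\le\rho$, and $\mathcal E'$ still contains every $M_{:,:,l}$. By Step 1, $\mathcal E'$ is spanned by matrices of the form $v\otimes b_t$, so it has a basis $\{v_p\otimes b_{t_p}\}_p$ of this form.

Expanding the slices $M_{:,:,l}$ in this basis gives $M=\sum_pv_p\otimes b_{t_p}\otimes y_p$, with at most $\rho$ terms. The matrices $Y_t:=\sum_{p:\,t_p=t}v_p\otimes y_p$ form the required splitting. ∎

### 4.3 Complexity

*Proof of Theorem 1.* Lemmas 2 and 3 give a system with 7 unknowns and 9 equations whose side satisfies $\sqrt N\le n\le\sqrt N\cdot2^{O(\sqrt{\log N})}$. Apply Lemma 4, followed by the construction above with $a=4n$, $k=109$ and $\rho=153n$. The tensor $T$ has shape
$$310n\times110\times161n,$$
and its axis-0 rank is $R=310n$. By Lemmas 4–6, $\operatorname{rk}(T)\le R$ if and only if the formula is satisfiable. Every stage takes polynomial time. When $H=2$, each slice of $T$ is $x$ times a matrix over $\mathbb F$. ∎

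*Proof of Corollary 2.* A CPD is a polynomial-size certificate, so NP-completeness follows from Theorem 1. Since $N\le R^2$, the instances satisfy $R^2\le N\cdot2^{c_0\sqrt{\log R}}$ for some constant $c_0$. For any $c>c_0$, we then have $R^2/2^{c\sqrt{\log R}}=o(N)$. An algorithm with the stated running time would solve 3-SAT in $2^{o(N)}$ time. The claims about $\underline{\operatorname{rk}}_2$ follow from the last sentence of Theorem 1. ∎

## 5 Border depth-first search

We recall Algorithm 2 of Yang (2024). A call $(T,R)$ first *axis-reduces* $T$, by applying invertible matrices along the axes and deleting zero slices. It fails if a remaining side length exceeds $R$, and succeeds if the tensor is zero. Otherwise, it *recurses*: it calls $(T-u_0\otimes u_1\otimes u_2,\ R-1)$ for every triple of vectors over $\mathcal R_H$, stopping at the first success.

When no call succeeds, the size of this tree does not depend on which axis-reductions are chosen. To see this, note that any two axis-reductions $T',T''$ of one tensor can be obtained from each other by applying square matrices along the axes. The round trip fixes $T'$. Since $\mathcal R_H$ is finite, some power of the round trip is idempotent on each axis. An idempotent other than the identity kills a vector that is nonzero modulo $x$, so it would lower an axis rank of $T'$. All these matrices are therefore invertible, and they match the children of $T'$ with those of $T''$.

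*Proof of Theorem 3.* For an $m\times m$ matrix $\Delta$ over $\mathcal R_H$, let $T_\Delta$ be the $(m+2)\times3\times(m+2)$ tensor whose axis-1 slices are the block-diagonal matrices
$$x^{H-1}I_2\oplus\Delta,\qquad x^{H-1}E_{0,1}\oplus0,\qquad x^{H-1}E_{1,0}\oplus0 .$$
If $\operatorname{rk}(\Delta)=m$, this tensor is axis-reduced: its first slice has full rank, and the three slices restricted to positions $(0,0),(0,1),(1,0)$ form $x^{H-1}I_3$. Say that a call has *type $m$* if its threshold is $m+2$ and its tensor axis-reduces to such a $T_\Delta$. Calls of type $m\ge1$ recurse. Our input is $T_\Delta$ with $\Delta=x^{H-1}I_{R-2}$, so the root has type $R-2$.

We first show that no call succeeds, using the commutator argument of Strassen (1983). Suppose the input has a rank-$R$ CPD. Lift it, and divide its three axis-1 slices by $x^{H-1}$. This gives matrices $S_j=AD_jB$ with $A,B\in\mathbb K^{R\times R}$ and diagonal $D_j$, such that
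$$(\bar S_0,\bar S_1,\bar S_2)=(I_R,E_{0,1},E_{1,0}).$$
Then $S_0$ is invertible over $\mathbb F[[x]]$, and $S_1S_0^{-1}S_2=S_2S_0^{-1}S_1$ because diagonal matrices commute. Modulo $x$ this says $E_{0,0}=E_{1,1}$, a contradiction.

Next we count the children of a call of type $m\ge1$. We may assume $\Delta=\operatorname{diag}(x^{h_0},\dots,x^{h_{m-1}})$, where $h_0<H$ is the largest exponent. Choose $u\in\mathcal R_H^m$ with $u_0$ invertible, and choose $v_1,\dots,v_{m-1}\in\mathcal R_H$ arbitrarily. Lift these elements to $\mathbb F[[x]]$ and set
$$v_0:=u_0^{-1}\Big(x^{h_0}-\sum_{1\le i<m}x^{h_0-h_i}u_iv_i\Big)\in\mathbb F[[x]].$$
Then $v^\intercal\Delta^{-1}u=1$ over $\mathbb K$, so $\Delta-uv^\intercal$ is singular. Its diagonal form over $\mathbb F[[x]]$ has a zero on the diagonal, so its rank over $\mathcal R_H$ is at most $m-1$. By subadditivity, the rank is exactly $m-1$.

Subtracting $uv^\intercal$ from the block $\Delta$ subtracts a rank-one tensor, so it gives a child of type $m-1$. The number of such children is at least
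$$\left(1-|\mathbb F|^{-1}\right)|\mathbb F|^{H(2m-1)}\ \ge\ \tfrac12|\mathbb F|^{H(2m-1)}.$$
Multiplying over $1\le m\le R-2$ gives at least $2^{-R}|\mathbb F|^{H(R-2)^2}$ calls.

Finally, the root has $|\mathbb F|^{H(2R+3)}$ children. At least $\frac12|\mathbb F|^{H(2R-5)}$ of them have type $R-3\ge1$, and these recurse. ∎

## 6 Conclusion and Next Steps

For every fixed $H\ge2$, the minimal-rank case over $\mathbb F[x]/(x^H)$ needs an exponent of $R^{2-o(1)}$ under ETH. In particular, the fast algorithms for exact CPD have no border analogs with comparable running times. A $2^{O(R)}$-time analog would solve 3-SAT in $2^{N^{1/2+o(1)}}$ time. An analog that is polynomial whenever one axis has constant length would give $\mathrm P=\mathrm{NP}$.

Three questions remain.

- For $H\ge3$, our hard tensors involve both $x$ and $x^{H-1}$. We have not proved the same bound for $\underline{\operatorname{rk}}_H$ with $H\ge3$, or for border rank with no exponent threshold.
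- Our hard tensors have one short axis. Axis-reduced $R\times R\times R$ tensors might be easier, especially when $H=2$.
- Theorem 3 shows that the depth-first search needs the factor $H$ in its exponent, but Corollary 2 treats $H$ as a constant. It does not determine how the best possible algorithm depends on $H$.
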